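# A Short Proof of the Nadaraya-Watson Sample Bound for Sensor Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao's finite sample guarantee for the Nadaraya-Watson fuser with Haar kernels is derived from one application of Hoeffding's inequality. The proof splits the squared error into its two factors and maximizes over the vertices of a cube. It assumes an independent, identically distributed sample, a $k$-Lipschitz regression function and, for accuracy $\epsilon$, cells of side at most $\sqrt{\epsilon}/k$. No assumption on densities is needed, and Rao's sample size is recovered for a suitable value of the constant he leaves unspecified. The original proof imposes a stronger condition on the cells, but the original statement omits it. We determine for which values of his resolution exponent it can be omitted.

**Subject Terms:** Sensor fusion, Nadaraya-Watson estimator, partitioning estimate, finite sample guarantees.

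## 1 Introduction

When the errors of several sensors are dependent and hard to model, a rule for combining their readings can be learned from examples. Rao [10] proposed the Nadaraya-Watson estimator with Haar kernels for this task and bounded the number of examples it needs. We give a short proof of his bound.

An input $X\in[0,1]$ produces readings $Y\in Q=[0,1]^N$ from $N$ sensors. The law of $(X,Y)$ is unknown, and we observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$. A fusion rule $f:Q\to[0,1]$ has error

$$I(f)=E\,(X-f(Y))^2, \tag{1.1}$$

where the expectation is over $(X,Y)$ alone. Let $f^*$ minimize $I$ over a family $\mathcal F$ of $k$-Lipschitz rules. The estimator $\hat f$ divides $Q$ into $M=2^{mN}$ cubes of side $2^{-m}$ and averages the $X_i$ within each cube. Theorem 3.1 of [10] assumes that $\mathcal F$ contains the regression function $g(y)=E(X\mid Y=y)$, and that $Y$ has a Lipschitz density bounded away from zero. It gives a sample size for the guarantee

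$$P[I(\hat f)-I(f^*)>\epsilon]<\delta. \tag{1.2}$$

We prove (1.2) for $g\in\mathcal F$, with no density assumption, whenever $n>18\epsilon^{-2}(M\ln4+\ln(1/\delta))$ and

$$k2^{-m}\le\sqrt\epsilon. \tag{1.3}$$

Rao's sample size exceeds ours once its unspecified constant $b$ is suitably chosen. For $k\ge1/8$, every $b\ge0$ will do.

Condition (1.3) is weaker than a requirement on $m$ that is made in the proof in [10] but left out of the statement. The statement instead sets $m=\lceil(\beta/N)\log_2n\rceil$, with $0<\beta<N/(2N+2)$. We show that, read without any further requirement on $m$, it is true for a suitable $b$ when $\beta\ge N/(3N+5)$, and false for every $b$ when $\beta<N/(3N+5)$.

Several routes to bounds of this type are known.

(a) Rao treats $\hat f$ as a ratio. He combines a decomposition of Nadaraya [9], density estimates of Ciesielski [2], a covering bound for Lipschitz functions, and a uniform deviation inequality of Vapnik [12].

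(b) The closest earlier result is the distribution-free exponential bound of Devroye and Györfi [3] on the $L_1$ error of partitioning estimates. It already shows that densities are unnecessary. The textbook argument [6, Chapter 23] introduces a second estimator, with the true cell probabilities as denominators. It then controls both the error of that estimator and the error in the cell frequencies.

(c) One can condition on the readings, bound the deviation of each cell mean, and separately bound the lower tail of each cell count. A recent version is due to Bettinger, Portier and Saumard [1, Section 2]. Cells of small probability must be excluded or treated separately.

(d) The expected error can be bounded by conditioning, a reciprocal moment of the binomial law, and an estimate for empty cells [6, Chapter 4]. Markov's inequality then gives a sample size proportional to $1/\delta$ rather than $\ln(1/\delta)$.

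(e) The estimator can be analyzed as a least squares fit, using covering numbers [6] or concentration of empirical processes [11].

We start from the least squares property, as in (e), but reduce directly to finitely many sample means. There is no random denominator, auxiliary estimator, conditioning on the readings, or covering. The idea of controlling a quadratic risk over a convex hull through pairs of extreme points comes from convex aggregation and $\ell_1$-constrained regression; see Juditsky and Nemirovski [8] and Greenshtein and Ritov [5]. Our contribution is to observe that, applied to the cube of step functions, this idea proves the whole theorem. We do not claim a new rate: the methods in (c)–(e) can give a better dependence on $\epsilon$.

Section 2 fixes notation. Section 3 proves the guarantee and recovers Rao's form of it. Section 4 discusses the choice of $m$ and gives the counterexample.

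## 2 Preliminaries

Throughout, $k>0$, $\epsilon>0$ and $0<\delta<1$. A function $f$ is $k$-Lipschitz if $|f(y)-f(z)|\le k\max_j|y_j-z_j|$ on $Q$. This is the condition $\omega_\infty(f;r)\le kr$ of [10]. Write $\|f\|^2=Ef(Y)^2$. Since $E(X-g(Y)\mid Y)=0$, every rule $f$ satisfies

$$I(f)=I(g)+\|f-g\|^2. \tag{2.1}$$

For an integer $m\ge0$, let $Q_m$ be the partition of $Q$ into $M=2^{mN}$ dyadic cubes, called cells. Let $\mathcal S$ be the set of rules that are constant on each cell. Listing the values of a rule identifies $\mathcal S$ with the cube $[0,1]^M$. Its vertex set $\mathcal V$ consists of the $2^M$ rules in $\mathcal S$ with values in $\{0,1\}$.

We use one concentration inequality, whose standard proof is included for completeness.

**Lemma 2.1** (Hoeffding [7]). *Let $Z,Z_1,\ldots,Z_n$ be independent and identically distributed, with values in an interval of length $L$. For $t>0$,*

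$$P\Big[EZ-\frac1n\sum_{i=1}^nZ_i>t\Big]\le e^{-2nt^2/L^2}.$$

**Proof:** The function $\psi(s)=\ln Ee^{s(EZ-Z)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Z$ under an exponentially tilted law, and so is at most $L^2/4$. For $s>0$, Markov's inequality therefore bounds the probability by $\exp(ns^2L^2/8-nst)$. Take $s=4t/L^2$. □

## 3 Nadaraya-Watson Estimator

With Haar kernels [4, 10], the estimator is

$$\hat f(y)=\frac{\sum_{i:\,Y_i\in J}X_i}{|\{i:Y_i\in J\}|},\qquad y\in J\in Q_m,$$

with the value $0$ on cells containing no sample point. A mean minimizes the sum of squared deviations, and empty cells contribute nothing to that sum. Hence $\hat f$ minimizes $I_n(u)=\frac1n\sum_i(X_i-u(Y_i))^2$ over $u\in\mathcal S$.

**Theorem 3.1** *Let $\mathcal F$ be a family of $k$-Lipschitz rules containing $g$, and let $m$ satisfy (1.3). If*

$$n>\frac{18}{\epsilon^2}\Big(2^{mN}\ln4+\ln\frac1\delta\Big), \tag{3.1}$$

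*then $P[I(\hat f)-I(f^*)>\epsilon]<\delta$.*

**Proof:** By (2.1) we may take $f^*=g$. Let $c\in\mathcal S$ agree with $f^*$ at the center of each cell. Then $|c-f^*|\le k2^{-m-1}\le\sqrt\epsilon/2$, so $I(c)\le I(f^*)+\epsilon/4$. It remains to compare $\hat f$ with $c$.

We give each factor of the squared error its own rule. For $u,v\in\mathcal S$, put

$$W_{u,v}(x,y)=(x-u(y))(x-v(y))-(x-c(y))^2\in[-2,1],$$

$$D(u,v)=E\,W_{u,v}(X,Y)-\frac1n\sum_{i=1}^nW_{u,v}(X_i,Y_i).$$

For every sample, $D$ is affine in $u$ when $v$ is fixed, and affine in $v$ when $u$ is fixed. An affine function on a cube attains its maximum at a vertex. So we can move first $u$ and then $v$ to a vertex without decreasing $D$. Since $I_n(\hat f)\le I_n(c)$,

$$I(\hat f)-I(c)\le I(\hat f)-I(c)-\big(I_n(\hat f)-I_n(c)\big)=D(\hat f,\hat f)\le\max_{u,v\in\mathcal V}D(u,v).$$

The maximum is over $4^M$ pairs that do not depend on the sample. The union bound and Lemma 2.1, with $L=3$ and $t=\epsilon/2$, give

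$$P[I(\hat f)-I(c)>\epsilon/2]\le4^Me^{-n\epsilon^2/18}<\delta, \tag{3.2}$$

which proves the theorem. □

The same argument gives the conclusion of Corollary 3.1 of [10], with no smoothness assumption on $g$.

**Corollary 3.1** *Keep the hypotheses of Theorem 3.1 except $g\in\mathcal F$, and put $\epsilon^*=I(f^*)-I(g)$. Then $P[I(\hat f)-I(f^*)>\epsilon+\epsilon^*]<\delta$.*

**Proof:** Define $c$ from $f^*$ as above. By (2.1),

$$I(c)-I(g)\le2\|c-f^*\|^2+2\|f^*-g\|^2\le\epsilon/2+2\epsilon^*.$$

Thus $I(c)\le I(f^*)+\epsilon/2+\epsilon^*$. Now use (3.2), whose proof applies to any fixed $c\in\mathcal S$. □

Recovering Rao's sample size is now a matter of arithmetic. In [10], $\mu$ is a strict lower bound for the density of $Y$, so $\mu<1$. The exponent $\beta$ lies in $(0,N/(2N+2))$, and $b\ge0$ is a constant whose value is not given. Set

$$\epsilon_1=\frac{\epsilon(\mu-\epsilon)}4,\qquad K=\frac{k2^m}{\epsilon_1},\qquad \gamma=\frac1{2\beta}-1-\frac1N>0,\qquad \lambda=b\Big(\frac\epsilon2\Big)^\gamma+b\Big(\frac{\epsilon_1}2\Big)^\gamma.$$

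His condition is

$$n>\frac{2^{m+4}}{\epsilon_1^2}\left[\Big(K\big[(K-1)^{N-1}+1\big]+m\Big)\ln(2K)+\ln\frac{2^{2m+6}}{(\delta-\lambda)\epsilon_1^4}\right], \tag{3.3}$$

which presupposes $0<\epsilon<\mu$ and $\lambda<\delta$. We read his choice of resolution, printed as $\lceil\frac{\log n\beta}{N}\rceil$, as

$$m=\lceil(\beta/N)\log_2n\rceil. \tag{3.4}$$

Part (a) below does not depend on this reading.

His proof also requires $C2^{-m}\le z/2$ for values $z\le\epsilon$, where $C2^{-m}$ bounds the uniform distance between a function and its cell averages. A constant $C$ valid for all $k$-Lipschitz functions is at least $k/2$, as a linear function shows. The requirement therefore gives $k2^{-m}\le\epsilon<1$, which implies (1.3).

**Theorem 3.2** (Rao's form). *Let $\mathcal F$ be a family of $k$-Lipschitz rules containing $g$. Let $0<\epsilon<\mu<1$ and $\lambda<\delta$, and suppose that (3.3) holds. If $k<1/8$, take $b\ge(4/k)^\gamma$. Then (1.2) holds in each of the following cases:*

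*(a) $m$ satisfies (1.3);*

*(b) $m$ is given by (3.4) with $\beta\ge N/(3N+5)$, and either $k\le1$ or $b\ge\exp(\gamma k^{N+4})$.*

**Proof:** We check the hypotheses of Theorem 3.1. We have $\epsilon_1<\epsilon/4$ and $\epsilon_1<1/16$, while $\lambda<1$ gives $b^{1/\gamma}\epsilon_1<2$. Hence $k\ge2\epsilon_1$, whether or not $k\ge1/8$. It follows that $K\ge2$ and $K-1\ge K/2\ge2^m$. Discarding nonnegative terms in (3.3), we obtain

$$n>\frac{2^{m+8}}{\epsilon^2}\Big[(K/2)^N\ln(2K)+\ln\frac1\delta\Big]. \tag{3.5}$$

This implies (3.1) and proves (a).

In case (b), $\ln(2K)\ge k^{N+4}$. For $k\le1$ this follows from $2K\ge4$, and otherwise from $2K\ge2k/\epsilon_1>kb^{1/\gamma}$. Using also $K/2\ge k2^m/\epsilon$, we find from (3.4) and (3.5) that

$$2^{m(3N+5)}\ge2^{mN/\beta}\ge n>\frac{2^m}{\epsilon^2}\Big(\frac{k2^m}{\epsilon}\Big)^Nk^{N+4}.$$

This rearranges to $(4^m\epsilon)^{N+2}>(k^2)^{N+2}$, which gives (1.3). □

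Thus the single choice $b=\max\{(4/k)^\gamma,\exp(\gamma k^{N+4})\}$ serves in all cases. The proviso for small $k$ reflects a degeneracy of (3.3): for $m\ge1$ and the other parameters fixed, its right side tends to $-\infty$ as $k\to0$. Since the proof only verifies (1.3) and (3.1), Corollary 3.1 carries over to Rao's sample size as well.

## 4 Implementation

The only choice to be made in using the fuser is $m$. The first example chooses it from the required accuracy. The second shows that (3.4) can make it too small.

**Example 1:** *Resolution chosen from the accuracy.* Let $g\in\mathcal F$ and $\epsilon\le k^2$, and take the least $m$ satisfying (1.3). Then $2^m\le2k/\sqrt\epsilon$, so (1.2) holds when

$$n>\frac{18}{\epsilon^2}\left[\Big(\frac{2k}{\sqrt\epsilon}\Big)^N\ln4+\ln\frac1\delta\right].$$

For fixed $k$, $N$ and $\delta$, this is of order $\epsilon^{-(N+4)/2}$ as $\epsilon\to0$. By (3.5), condition (3.3) at the same resolution requires order at least $\epsilon^{-(3N+5)/2}$. □

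**Example 2:** *Cells that shrink too slowly.* Fix any $0<\beta<N/(3N+5)$, $k>0$, $b\ge0$ and $\delta\in(0,1)$. Put $a=\min\{k,1\}$, and let $(X,Y)$ have the density

$$p(x,y)=1+a(2x-1)(2y_1-1)\qquad\text{on }[0,1]\times Q.$$

Then $Y$ is uniform and $g(y)=\frac12+\frac a6(2y_1-1)$. All the smoothness and density assumptions of [10] hold with $\mathcal F=\{g\}$ and $\mu=1/2$.

On each cell, $g(Y)$ has conditional variance $(a/3)^24^{-m}/12$. By (2.1), every $u\in\mathcal S$ therefore satisfies

$$I(u)-I(f^*)\ge a^24^{-m}/108.$$

Given $n$, define $m$ by (3.4) and put $\epsilon=a^24^{-m}/200$. Then $I(\hat f)-I(f^*)>\epsilon$ for every sample.

As $n\to\infty$, we have $\lambda\to0$, while $\epsilon_1$ is of order $4^{-m}$ and $K$ is of order $8^m$. The right side of (3.3) is thus

$$O\big(m\,2^{m(3N+5)}\big)=O\big(n^{\beta(3N+5)/N}\log n\big)=o(n).$$

For large $n$, condition (3.3) holds and yet the probability in (1.2) equals $1$. So for these $\beta$ the printed statement needs an additional condition on $m$, and the range of $\beta$ in Theorem 3.2(b) cannot be extended downward. □

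## 5 Conclusions

For a Lipschitz regression function and cells satisfying (1.3), the guarantee for the Haar kernel fuser follows from three facts. A mean minimizes squared error, an affine function on a cube is largest at a vertex, and a bounded sample mean obeys Hoeffding's inequality. The argument bounds the error $I$ directly. It does not give the uniform approximation of $g$ that serves as an intermediate step in [10].

Two questions remain about the method. The first is whether an equally short argument gives $1/\epsilon$ in place of $1/\epsilon^2$ in (3.1). The second is whether it has an analogue for overlapping kernels, where the estimator is no longer a least squares fit over step functions.
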